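# A Short Convergence Proof for a Distributed Load Coordination Algorithm with Constant Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Brooks, Trevizan, Barooah and Bretas showed that the Distributed Gradient Projection algorithm with a small constant step size (DGP-C) spends most of its time near the optimal set. Their proof combines a weak-convergence theorem with a separate analysis of a discontinuous differential equation. We give a direct proof that uses neither: a one-step inequality for an explicit Lyapunov function is summed over time. The assumptions are convex disutilities with Lipschitz derivatives, a connected graph, one optimal solution interior to the demand limits, and martingale difference noise. The noise is uniformly integrable, as the original proof also requires. If its second moments are bounded, the same argument shows that the expected fraction of the first $K$ iterates outside a fixed neighborhood of the optimal set is $O(1/(\gamma K)+\sqrt{\gamma})$, where $\gamma$ is the step size.**

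## NOMENCLATURE

| | |
|---|---|
| DGP | Distributed Gradient Projection |
| DGP-C | DGP with constant step size |
| o.d.e. | Ordinary differential equation |

## I. INTRODUCTION

After a contingency in a power grid, flexible loads can help restore the balance between demand and supply. The DGP algorithm of Brooks and Barooah [1], [2] divides this effort among the loads so as to minimize their total disutility. Each load estimates the imbalance from the local frequency, compares its marginal disutility with those of its neighbors, and clips its demand to an allowed range. For a constant step size, the main convergence result is Theorem 1 of Brooks, Trevizan, Barooah and Bretas [3]. It says that the fraction of time spent near the optimal set tends to one as the step size shrinks and the horizon grows.

The difficulty lies in the clipping. Without it, as in [1], the mean imbalance decays geometrically on its own. The imbalance also decays on its own in the related dynamics of Cherukuri and Cortés [4], where the limits are enforced by penalties. With clipping, an exchange of demand between two loads may be carried out by only one of them, and the imbalance can grow.

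The only earlier proof of the theorem that we know of is the one in [3], which rests on [2] and [5]. It has four ingredients:

1. the weak-convergence theorem of Kushner and Yin [5, Ch. 8, Thm. 2.1], which relates the iterates to a projected o.d.e.;
2. existence, uniqueness and continuous dependence for that discontinuous o.d.e., obtained through the Skorokhod problem [2, Prop. 3];
3. a proof that the imbalance vanishes along its trajectories, which tracks the changing sets of saturated loads [2, Lemma 1];
4. an invariance argument that identifies its limit set [2, proof of Thm. 1].

In this paper we replace all four by a calculation on the iterates themselves. We exhibit a smooth function that clipping cannot increase, so the projection drops out of the analysis. What remains is two scalar sign estimates, a first-order Taylor bound and a telescoping sum. The proof also gives a finite-time bound, and it needs only one optimal solution to be interior, where [3] assumes that all are.

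Several ideas are borrowed. Tracking an $\ell_1$ distance to the optimum together with the imbalance comes from [2, Sec. IV-A], as does the underlying sign property of the Laplacian term. The total cost serves as a Lyapunov function for Laplacian-gradient dynamics in [4]. Smoothing a nonsmooth Lyapunov function to analyze stochastic iterates directly is done in [6], [7], and the smoothing we use is Huber's [8]. Summing a drift inequality is standard; see [9]. Our contribution is to combine these in one function that remains monotone under the projection after smoothing. No result from these works is used in the proof.

Section II recalls the problem and the algorithm. Section III states and proves the theorem and then examines its hypotheses. Section IV concludes.

## II. ALGORITHM DESCRIPTION

### A. Problem Formulation

Agent $i\in\{1,\dots,n\}$ changes its demand by an amount $x_i$ in a compact interval $\Omega_i=[\underline x_i,\bar x_i]$ and incurs a disutility $f_i(x_i)$. Put $\Omega=\prod_i\Omega_i$ and $f(\mathbf x)=\sum_i f_i(x_i)$. A disturbance $g$ leaves the imbalance $u(\mathbf x)=g-\mathbf 1^T\mathbf x$. We write $X^*$ for the solution set of

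$$
\min_{\mathbf x\in\Omega} f(\mathbf x)\quad\text{s.t.}\quad u(\mathbf x)=0. \tag{1}
$$

The agents communicate over an undirected graph $\mathcal G$ with edge set $\mathcal E$. Its Laplacian $L$ is symmetric and satisfies $L\mathbf 1=\mathbf 0$ and

$$
\mathbf v^TL\mathbf w=\sum_{\{i,j\}\in\mathcal E}(v_i-v_j)(w_i-w_j). \tag{2}
$$

### B. The DGP-C Algorithm

Fix a gain $c>0$ and a step size $\gamma>0$. Starting from $\mathbf x[0]\in\Omega$, the algorithm is

$$
\mathbf x[k+1]=P_\Omega\big(\mathbf x[k]+\gamma\,\mathbf y[k]\big),\qquad
\mathbf y[k]=\mathbf b(\mathbf x[k])+\boldsymbol\epsilon[k], \tag{3}
$$

where

$$
\mathbf b(\mathbf x)=u(\mathbf x)\mathbf 1-cL\nabla f(\mathbf x).
$$

The two terms of $\mathbf b$ are the *generation-matching step* and the *gradient-descent step*. The *projection step* $P_\Omega$ clips coordinate $i$ to $\Omega_i$. The vector $\boldsymbol\epsilon[k]$ collects the agents' errors in estimating the imbalance.

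## III. PERFORMANCE ANALYSIS OF THE DGP-C ALGORITHM

### A. Convergence with a constant step size

**Assumption 1.**

1. Each $f_i$ is convex and differentiable, with a Lipschitz derivative.
2. $\mathcal G$ is connected.
3. Some solution of (1) lies in the interior of $\Omega$.
4. The errors are uniformly integrable martingale differences. That is, for some filtration $(\mathcal F_k)$, $\mathbf x[0]$ is $\mathcal F_0$-measurable, $\boldsymbol\epsilon[k]$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\boldsymbol\epsilon[k]\mid\mathcal F_k]=\mathbf 0$, and
$$
\lim_{a\to\infty}\ \sup_{k,\gamma}\ \mathbb E\big[\|\boldsymbol\epsilon[k]\|\,;\ \|\boldsymbol\epsilon[k]\|>a\big]=0 .
$$

The errors may depend on $\gamma$ and may be correlated across agents. Items 1–3 follow from the assumptions of [3], in which (1) is understood to be feasible. Uniform integrability is not written out in [3], but it is required by the theorem of [5] invoked there. It holds whenever the second moments of the errors are uniformly bounded. Section III-B shows that the theorem is false if the size of the errors is left unrestricted.

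As in [5], each iterate occupies a time interval of length $\gamma$, so the first $K$ iterates fill $[0,T]$ with $T=\gamma K$. (An incomplete last interval changes a time fraction by at most $\gamma/T$.) The fraction of time spent outside the $\delta$-neighborhood of $X^*$ is

$$
\Phi_\delta=\frac1K\,\#\big\{0\le k<K:\ \operatorname{dist}(\mathbf x[k],X^*)\ge\delta\big\}.
$$

**Theorem 1.** *Under Assumption 1, for every $\delta>0$, the fraction $1-\Phi_\delta$ tends to $1$ in probability as $\gamma\to0$ and $T\to\infty$, at any relative rate. More precisely, for all sufficiently small $\gamma$ and all $K\ge1$,*

$$
\mathbb E\,\Phi_\delta\le C_\delta\Big(\frac1T+\rho(\gamma)\Big), \tag{4}
$$

*where $C_\delta$ is independent of $\gamma$ and $K$, and $\rho(\gamma)\to0$ as $\gamma\to0$. If $\sup_{k,\gamma}\mathbb E\|\boldsymbol\epsilon[k]\|^2<\infty$, then $\rho(\gamma)=O(\sqrt\gamma)$.*

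*Proof.* Let $\mathbf x^*$ be an interior solution. Small transfers of demand between any two agents are feasible there, so the derivatives $f_i'(x_i^*)$ have a common value $\lambda$. Subtract $\lambda x_i$ from each $f_i$, and replace $f_i$ outside $\Omega_i$ by its tangent lines at the endpoints. Neither change affects (3) or $X^*$. After moving the origin to $\mathbf x^*$, we have $u=-\mathbf 1^T\mathbf x$, and each $f_i'$ is bounded, nondecreasing and $\ell$-Lipschitz for some $\ell$, with $f_i'(0)=0$.

Put $\eta=\sqrt\gamma$, and take $\gamma\le 1$ small enough that $[-\eta,\eta]^n\subset\Omega$. Below, $C$ denotes constants independent of $\gamma$, $k$ and $K$. Define a smoothed sign and a smoothed absolute value by

$$
s(t)=\max\{-1,\min\{1,t/\eta\}\},\qquad H(t)=\int_0^t s(r)\,dr .
$$

With $M=1+\sup|\mathbf 1^T\nabla f|$, the Lyapunov function on $\mathbb R^n$ is

$$
V(\mathbf x)=f(\mathbf x)+M\Big(H(u)+\sum_{i=1}^nH(x_i)\Big).
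$$

Writing $p_i=f_i'(x_i)$ and $\sigma_i=s(x_i)$, we have

$$
\nabla V=\mathbf p+M\big(\boldsymbol\sigma-s(u)\mathbf 1\big).
$$

We consider the three steps of the algorithm in turn, and then the noise.

*a) Projection.* If $x_i\ge\bar x_i$, then $p_i\ge0$ and $\sigma_i=1\ge s(u)$, so $\partial_iV\ge0$ whatever the other coordinates are. Likewise, $\partial_iV\le0$ if $x_i\le\underline x_i$. Clipping one coordinate at a time therefore gives

$$
V(P_\Omega\mathbf x)\le V(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{5}
$$

*b) Generation matching.* Since $\sum_i ux_i=-u^2\le0$, some $i$ has $ux_i\le0$, and hence $u\sigma_i\le0$. Thus $u\mathbf 1^T\boldsymbol\sigma\le(n-1)|u|$. Also $u\,s(u)\ge|u|-\eta$, so

$$
\nabla V^T(u\mathbf 1)\le(M-1)|u|+M\big((n-1)|u|-n|u|+n\eta\big)=-|u|+Mn\eta. \tag{6}
$$

*c) Gradient descent.* If $\sigma_i>\sigma_j$, then $\sigma_i>-1$ and $\sigma_j<1$. This means $x_i>-\eta$ and $x_j<\eta$, so $p_i-p_j\ge-2\ell\eta$. By symmetry, $(\sigma_i-\sigma_j)(p_i-p_j)\ge-4\ell\eta$ on every edge. By (2) and $\mathbf 1^TL=\mathbf 0^T$,

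$$
\nabla V^T(-cL\mathbf p)\le-c\,\mathbf p^TL\mathbf p+4cM\ell|\mathcal E|\,\eta. \tag{7}
$$

Adding (6) and (7) gives

$$
\nabla V^T\mathbf b\le-R+C\eta,\qquad\text{where } R(\mathbf x)=|u|+c\,\mathbf p^TL\mathbf p\ge0. \tag{8}
$$

*d) Noise and summation.* The gradient $\nabla V$ is bounded by $C$ and is $(C/\eta)$-Lipschitz. By the mean value theorem,

$$
V(\mathbf x+\mathbf z)\le V(\mathbf x)+\nabla V(\mathbf x)^T\mathbf z+C\min\{\|\mathbf z\|,\|\mathbf z\|^2/\eta\}.
$$

Take $\mathbf x=\mathbf x[k]$ and $\mathbf z=\gamma\mathbf y[k]$. The term $\nabla V(\mathbf x[k])^T\boldsymbol\epsilon[k]$ has mean zero, because its first factor is bounded and $\mathcal F_k$-measurable. Using (5), (8) and $\gamma/\eta=\eta$, we obtain

$$
\mathbb EV(\mathbf x[k+1])\le\mathbb EV(\mathbf x[k])-\gamma\,\mathbb ER(\mathbf x[k])+C\gamma\rho(\gamma),
$$

where

$$
\rho(\gamma)=\eta+\sup_k\mathbb E\min\{\|\mathbf y[k]\|,\ \eta\|\mathbf y[k]\|^2\}.
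$$

Since $0\le H(t)\le|t|$, we have $|V|\le C$ on $\Omega$. Summing over $k<K$ and dividing by $T=\gamma K$ yields

$$
\frac1K\sum_{k=0}^{K-1}\mathbb ER(\mathbf x[k])\le C\Big(\frac1T+\rho(\gamma)\Big). \tag{9}
$$

The $\mathbf y[k]$ are uniformly integrable, because $\mathbf b$ is bounded on $\Omega$. For every $a>0$,

$$
\rho(\gamma)\le\eta(1+a^2)+\sup_k\mathbb E\big[\|\mathbf y[k]\|\,;\ \|\mathbf y[k]\|>a\big].
$$

Letting $\gamma\to0$ and then $a\to\infty$ shows that $\rho(\gamma)\to0$. With bounded second moments, $\rho(\gamma)\le\eta(1+\sup_k\mathbb E\|\mathbf y[k]\|^2)=O(\sqrt\gamma)$.

*e) Optimality.* Suppose $\mathbf x\in\Omega$ and $R(\mathbf x)=0$. Then $\mathbf x$ is feasible, and $\mathbf p$ is a multiple of $\mathbf 1$ by (2) and connectivity. For every feasible $\mathbf x'$, convexity gives $f(\mathbf x')\ge f(\mathbf x)+\mathbf p^T(\mathbf x'-\mathbf x)=f(\mathbf x)$, so $\mathbf x\in X^*$.

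The continuous function $R$ is therefore at least some $m_\delta>0$ on the compact set $\{\mathbf x\in\Omega:\operatorname{dist}(\mathbf x,X^*)\ge\delta\}$. Neither $R$ nor $m_\delta$ depends on $\gamma$. The left side of (9) is thus at least $m_\delta\,\mathbb E\Phi_\delta$, which proves (4). Markov's inequality gives convergence in probability. ∎

### B. Role of the noise condition and the time scale

The statement in [3] leaves the integrability condition and the time scale implicit. The following example shows that some restriction on the errors is necessary, and that the horizon must be long compared with $1/\gamma$ iterations.

**Proposition 1.** *Let $\mathcal G$ be connected, $\Omega=[-1,1]^n$, $f_i(x_i)=x_i^2$, $g=0$, $\mathbf x[0]=\mathbf 1$ and $\gamma\le1/(2n)$, so that $X^*=\{\mathbf 0\}$.*

1. *There is a martingale difference sequence of errors for which $\Phi_1\to1$ as $T\to\infty$.*
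2. *With zero errors and $\gamma K\le T_0$, we have $\Phi_\delta=1$ for $\delta=e^{-2nT_0}$, however large $K$ is.*

*Proof.* If $\boldsymbol\epsilon[k]=e_k\mathbf 1$, then $\mathbf x[k]=\xi_k\mathbf 1$, where $\xi_0=1$ and

$$
\xi_{k+1}=P_{[-1,1]}\big((1-n\gamma)\xi_k+\gamma e_k\big).
$$

For the first claim, take $e_k=\pm k$ with independent fair signs. Then $|\xi_{k+1}|=1$ whenever $k\ge2/\gamma$, so $1-\Phi_1\le(2+2\gamma)/T$. For the second, $\xi_k=(1-n\gamma)^k\ge e^{-2n\gamma k}\ge\delta$ for all $k<K$. ∎

If the horizon is measured in iterations or in seconds instead, (4) gives the conclusion along every limit with $\gamma\to0$ and $\gamma K\to\infty$. It also gives the iterated limit $\lim_{\gamma\to0}\limsup_{K\to\infty}\mathbb E\Phi_\delta=0$.

## IV. CONCLUSION

The convergence theorem for DGP-C follows from a single drift inequality. In the Lyapunov function, the imbalance has the same weight as each agent's distance from its optimal demand. Any increase of the imbalance term caused by clipping is then offset by a decrease in the term of the clipped agent. This removes the need for the projected o.d.e. and the weak-convergence theory.

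Under Assumption 1 and bounded second moments, the proof gives $\mathbb E\Phi_\delta=O(1/(\gamma K)+\sqrt\gamma)$ for each fixed problem and $\delta$. We do not claim that this rate is sharp. As in [3], the grid enters the analysis only through the estimation errors, so stability of the full interconnection with the grid dynamics is not addressed.
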